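# Cube-Root Newton Sketch: Nearly Optimal Pass Complexity for Logistic Regression with Logarithmically Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many passes over the data a sketching method needs for ridge-regularized logistic regression when the optimal logits are logarithmically bounded. The answer is the cube root of the effective Hessian dimension $\overline d_\mu$.

Our first contribution is a lower bound for every randomized algorithm that reads the rows in a fixed worst-case order and keeps $S$ bits. Over instances with $\overline d_\mu\le k$ and polynomially more rows than $S$, reaching constant additive accuracy in the summed loss takes $\Omega((k/\log (kS))^{1/3})$ passes. No oracle model is assumed. The same technique rules out a polylogarithmic first phase for self-concordant sketching methods with polynomial memory. It also shows that exact linear programming in dimension $d$ needs $\lfloor d/2\rfloor-2$ passes with such memory.

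Our second contribution is a deterministic sketched Newton method for logistic regression. It stores $\widetilde O(1+\overline d_\mu)$ vectors and uses $\widetilde O((1+\overline d_\mu)^{1/3}R^{2/3})$ passes, where $R\ge1$ bounds the optimal logits. It knows neither $\overline d_\mu$ nor $R$.

## 1 Introduction

We study problems of the form
$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\ \{f(x):=f_0(x)+g(x)\},\qquad f_0(x):=\sum_{i=1}^n\ell_i(a_i^\top x), \tag{1}
$$
where $g$ is $\mu$-strongly convex and the matrix $A$ with rows $a_i^\top$ is too tall to be stored. A sketching method reads $A$, keeps a short summary, updates its iterate, and reads $A$ again. The Newton sketch of Pilanci and Wainwright (2017) is the standard example.

Lacotte, Wang and Pilanci (2021) showed that the sketch size can be governed by the effective Hessian dimension
$$
\overline d_\mu:=\sup_{x:\,f(x)\le f(x_0)}\operatorname{tr}\big(\nabla^2f_0(x)(\nabla^2f_0(x)+\mu I)^{-1}\big),
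$$
and that this size can be found adaptively. For self-concordant objectives, their iteration bound has a logarithmic local part and a first phase proportional to $f(x_0)-f(x^*)$. Their linear-time guarantees treat this gap as a constant. For a sum of $n$ losses, it is typically of order $n$.

Could a better method remove the first phase? It might use a sketch of size $d^{100}$, keep higher moments, or sample rows adaptively. Lower bounds for gradient or Hessian oracles say nothing about such methods. We show that none of them achieves a polylogarithmic number of passes.

We also identify the correct power of $\overline d_\mu$ for the main application in that work,
$$
f(x)=\sum_{i=1}^n\ell(a_i^\top x)+\frac\mu2\|x\|^2,\qquad \ell(u):=\log(1+e^{-u}), \tag{2}
$$
when the logit bound $R:=\max\{1,\|Ax^*\|_\infty\}$ is logarithmic. The labels are absorbed into the rows, $\|a_i\|\le1$, and $x_0=0$. The condition $R=O(\log n)$ says that every fitted class probability is at least $n^{-O(1)}$.

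**Contributions.**

- Every $S$-bit algorithm for (2) needs $\Omega((k/\log(kS))^{1/3})$ passes over instances with $\overline d_\mu\le k$, $n\le k^{4/3}S$ and $R=O(\log n)$ (Theorem 1).
- A deterministic algorithm solves (2) in $\widetilde O((1+\overline d_\mu)^{1/3}R^{2/3})$ passes with $\widetilde O(1+\overline d_\mu)$ stored vectors (Theorem 3). The two bounds match for logarithmic $R$.
- Finding a point in a polyhedron with $O(d^4S)$ constraints needs $\lfloor d/2\rfloor-2$ passes. We also prove a trade-off for approximate feasibility (Theorem 2) and a cube-root bound for self-concordant barrier objectives (Corollary 1).

**Other related works.** Nemirovski (1994) obtained the exponent $1/3$ for parallel queries to a local oracle, and Bubeck et al. (2019) strengthened that bound. Our hard instance is a chain in this tradition. Since the algorithm sees every row, we hide the chain among many identical-looking ones and use pointer chasing (Nisan and Wigderson, 1993).

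Earlier streaming lower bounds treat one-pass logistic regression (Munteanu et al., 2018), linear programs in fixed dimension (Chan and Chen, 2007; Assadi, Karpov and Zhang, 2019), or graph problems with subquadratic memory (Assadi, Chen and Khanna, 2019). For the problems studied here, we know of no earlier pass lower bound that is polynomial in $d$ and allows arbitrary polynomial memory.

Our algorithm builds on Hessian stability (Bach, 2010; Karimireddy et al., 2018) and ball acceleration (Carmon et al., 2020). With Lewis weights, such methods give bounds of order $d^{1/3}$ for $\ell_\infty$ regression (Jambulapati et al., 2022) and for quasi-self-concordant trust-region steps (Ene et al., 2025). We also use Frequent Directions (Ghashami et al., 2016) and the online row selection of Woodruff and Yasuda (2022). The new ingredient in the upper bound is a row-dependent smoothing, which replaces $d$ by $\overline d_\mu$ in both the pass count and the sketch size.

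### 1.1 Notations and background

Norms are Euclidean unless indicated, $\|x\|_M^2:=x^\top Mx$, and $[N]:=\{1,\dots,N\}$. Logarithms are natural, and $c,C$ denote positive absolute constants. A point $x$ is *$\delta$-accurate* if $f(x)-f(x^*)\le\delta$. For $\delta\in(0,1/2]$ we set
$$
\Lambda:=\log\big(nd(\mu+\mu^{-1})/\delta\big),
$$
and $\widetilde O$ hides powers of $\Lambda$.

An *$(S,p)$-algorithm* reads the rows $p$ times, always in the order supplied by the input. Between rows it keeps a state of $S$ bits. The next state is an arbitrary function of the current state, the current row, its position, the pass number and an unlimited random seed. The output is an arbitrary function of the final state and the seed.

One pass suffices to compute a finite-precision gradient, a Hessian sketch or a weighted row sample. The model therefore contains the usual sketched and subsampled Newton methods.

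### 1.2 Organization of the paper

Section 2 states the basic tools. Section 3 gives the lower bounds, and Section 4 presents the algorithm and compares the guarantees. All proofs are in the appendices.

## 2 Preliminaries

Let $N$ be even and let $\pi_1,\dots,\pi_L$ be permutations of $[N]$. They define the path
$$
z_0:=1,\qquad z_j:=\pi_j(z_{j-1}).
$$
A stream *encodes* these permutations if it consists of blocks $L,L-1,\dots,1$ of fixed lengths, in this order, where block $j$ depends only on $\pi_j$. Rows that depend on no permutation are placed in block $L$.

The first lemma is a permutation version of the Nisan–Wigderson argument.

**Lemma 1 (Pointer chasing).** *Let the permutations be independent and uniform. An $(S,L-1)$-algorithm reading a stream that encodes them predicts the parity of $z_L$ with probability at most*
$$
\frac12+L\sqrt{\frac{2LS}{N-1}}.
$$

A *row test* imposes on a vector one condition for each row of the stream.

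**Lemma 2 (Reduction).** *Let $N=100L^3S$. Consider an encoding with a row test that no vector passes when $z_L$ is odd. Suppose that, whenever $z_L$ is even, an $(S,p)$-algorithm outputs a passing vector with probability at least $2/3$. Then $p\ge L-1$.*

For problem (2), put $G:=A^\top A/4$. We have $\nabla^2f_0(x)\preceq G=\nabla^2f_0(0)$, so
$$
\overline d_\mu=\operatorname{tr}\big(G(G+\mu I)^{-1}\big).
$$
Let $\mathcal V$ be the span of the eigenvectors of $G$ with eigenvalue above $\mu$, and let $P$ project onto $\mathcal V^\perp$. Then
$$
\dim\mathcal V\le2\overline d_\mu,\qquad \operatorname{tr}(PGP)\le2\mu\overline d_\mu. \tag{3}
$$
The next lemma is the Frequent Directions guarantee in the form we need.

**Lemma 3 (Deterministic Hessian sketch).** *Let $H=\sum_iw_ia_ia_i^\top+\mu I$, where $w_i\in[0,1/4]$ can be computed when row $i$ is read. For any integer $s\ge1$, one pass produces a matrix $B\succeq0$ of rank less than $s$ and a number $\xi\ge0$ with two properties.*

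1. *If $\xi\le\mu$, then $\widehat H:=B+\mu I$ satisfies $\widehat H\preceq H\preceq2\widehat H$.*
2. *If $s\ge4\overline d_\mu$, then $\xi\le\mu$.*

We start at $s=1$. Whenever $\xi>\mu$, we double $s$ and repeat the pass. We never decrease $s$, so over an entire run $s=O(1+\overline d_\mu)$ and only $O(\Lambda)$ passes are repeated.

## 3 Lower bounds for all sketching methods

**Theorem 1 (Pass lower bound for logistic regression).** *For all integers $2\le k\le d$ and $S\ge1$, there is a family of instances of (2) with*
$$
\overline d_\mu\le k,\qquad n\le k^{4/3}S,\qquad R\le9\log(16n),\qquad \frac{c}{k\log n}\le\mu\le1,
$$
*such that every $(S,p)$-algorithm returning a $\frac12$-accurate point with probability at least $2/3$ on each instance satisfies*
$$
p\ \ge\ c\Big(\frac{k}{\log(kS)}\Big)^{1/3}-2.
$$

The exponent arises as follows. The rows force a signal to travel along the hidden path, while allowing it to lose a fraction of order $1/L$ at each step. The remaining $N-1$ paths must perceive the signal only at this smaller level. Vectors with pairwise inner products $O(1/L)$ achieve this in dimension $O(L^2\log N)$ per layer. The $L$ layers therefore fit in dimension $O(L^3\log N)$, and a larger memory costs the adversary only a logarithm.

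### 3.1 Some applications of the lower bound technique

Projection onto a polyhedron and linear programming both require finding a feasible point. In the next theorem, the rows of the stream are the inequalities.

**Theorem 2 (Polyhedra).** *Let $d\ge2$ and $S\ge1$. Each bound below holds for a family of nonempty polyhedra in $\mathbb R^d$ with $O(d^4S)$ inequalities, and for every $(S,p)$-algorithm that succeeds with probability at least $2/3$ on each member.*

*(i) Finding a feasible point requires $p\ge\lfloor d/2\rfloor-2$. The coefficients are integers with $O(\log(dS))$ bits.*

*(ii) Let $0<\delta\le1/(4d^2)$. Finding a point that violates each inequality by at most $\delta$ requires*
$$
p\ \ge\ c\min\Big\{\frac{d}{\log(dS)},\ \Big(\frac{d\log^2(1/\delta)}{\log(dS)}\Big)^{1/3}\Big\}-2.
$$
*The inequalities have coefficient vectors of norm $O(1)$, and each polyhedron contains a point of norm at most $\sqrt d$.*

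Assadi, Karpov and Zhang (2019) solve linear programs in $O(d)$ passes with $\sqrt n\operatorname{poly}(d,\log n)$ memory. Part (i) shows that this pass count is optimal up to a constant when $n$ is a sufficiently large power of $d$.

**Corollary 1 (Self-concordant objectives).** *Let $d\ge3$ and $S\ge1$. There is a family of objectives*
$$
f(x)=-\sum_{i=1}^n\log(b_i-a_i^\top x)+\tfrac12\|x-v\|^2,
$$
*with a common $v$ and a common strictly feasible $x_0$, such that $n$ and $f(x_0)-f(x^*)$ are at most $(dS)^{C}$. Every $(S,p)$-algorithm returning a $1$-accurate point with probability at least $2/3$ on each member satisfies $p\ge c(d/\log(dS))^{1/3}-2$.*

These objectives have the form of Example 5 in Lacotte et al. (2021). Thus no sketch of size $\operatorname{poly}(d)$ can make their first phase polylogarithmic in the dimension and the initial gap.

**Corollary 2 (Chebyshev regression).** *Let $d\ge2$ and $\alpha\ge1$. An $(S,p)$-algorithm that returns an $\alpha$-approximate minimizer of $\|Ax-b\|_\infty$ with probability at least $2/3$, on every instance with $O(d^{4/3}S)$ rows, satisfies*
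$$
p\ge c\Big(\frac{d}{\alpha^2\log(dS)}\Big)^{1/3}-2.
$$

For $\alpha=2$, this matches the $d^{1/3}$ iteration count of Jambulapati et al. (2022) up to logarithms.

## 4 Adaptive cube-root Newton sketch

We return to (2). First compute a sketch $\widehat H_0$ of $G+\mu I$ by Lemma 3, and define
$$
\sigma_i:=a_i^\top\widehat H_0^{-1}a_i,\qquad \hat k:=1+\sum_i\sigma_i.
$$
The score $\sigma_i$ is recomputed whenever row $i$ is read. Lemma 3 gives
$$
1+4\overline d_\mu\le\hat k\le1+8\overline d_\mu,\qquad \|Pa_i\|^2\le2\mu\sigma_i. \tag{4}
$$

The method works in stages, each of which halves a bound $\Delta$ on the optimality gap. A stage uses the smoothed objective
$$
F(x):=\sum_i r_i\,\ell(b_i^\top x)+\frac\mu2\|x\|^2,\qquad r_i:=\max\Big\{1,\frac{\Delta\sigma_i}{8\hat k}\Big\},\qquad b_i:=\frac{a_i}{r_i}. \tag{5}
$$
Rows with large scores are smoothed most. The total bias stays small because the scores sum to less than $\hat k$.

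**Algorithm 1 (One stage).** Input: a point $x$, a gap bound $\Delta$ and a guess $\hat R$.

1. Set $\rho=64\mu\hat k/\Delta$ and $M=\rho I$. In one pass, add $b_ib_i^\top$ to $M$ whenever $b_i^\top M^{-1}b_i>1$. Let $m$ be the number of additions.
2. Set $v=\rho M^{-1}x$ and $K=\lceil(128\hat k+m\hat R^2)^{1/3}\rceil$.
3. Repeat $12K$ times:
   - Set $y=(1-1/K)x+v/K$.
   - By sketched Newton steps on $\{z:\|z-y\|_M\le1\}$, find $z$ such that $h:=\nabla F(z)$ satisfies
   $$
   \langle h,z-y\rangle+\|h\|_{M^{-1}}\le\frac{\Delta}{8K}. \tag{6}
   $$
   - If $F(z)\le F(x)-\Delta/(8K)$, accept and set $x=z$. Otherwise reject and, if $h\ne0$, set $v\leftarrow v-KM^{-1}h/\|h\|_{M^{-1}}$.
4. Return $x$.

**Algorithm 2 (Adaptive cube-root Newton sketch).** For $\hat R=1,2,4,\dots$:

1. Set $x=0$ and $\Delta=n$.
2. While $\Delta>\mu\delta/(n+2\mu)$, replace $x$ by the output of Algorithm 1 and halve $\Delta$.
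3. If $\|\nabla f(x)\|^2\le\frac32\mu\delta$, return $x$.

The next three lemmas concern the stages called by Algorithm 2 with $\hat R\le2R$.

**Lemma 4 (Smoothing and metric).** *We have $f\le F\le f+\Delta/8$ and $m=O(\hat k\Lambda)$. The final matrix $M$ satisfies $b_i^\top M^{-1}b_i\le1$ for every $i$.*

**Lemma 5 (Sketched Newton steps).** *One Hessian sketch and $O(\Lambda)$ gradient passes suffice to obtain (6).*

**Lemma 6 (Stage decrement).** *If $\hat R\ge R$ and the input of Algorithm 1 is $\Delta$-accurate, then its output is $\Delta/2$-accurate.*

### 4.1 Pass and memory complexity guarantees

**Theorem 3 (Guarantees of the adaptive method).** *For every instance of (2) and every $\delta\in(0,1/2]$, Algorithm 2 returns a certified $\delta$-accurate point in*
$$
O\big((1+\overline d_\mu)^{1/3}R^{2/3}\Lambda^{7/3}\big)
$$
*passes. It is deterministic and can be implemented with $O((1+\overline d_\mu)\,d\,\Lambda^2)$ bits of state.*

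Combining Theorems 1 and 3 gives the following characterization.

**Corollary 3 (Optimal pass complexity).** *Fix integers $b\ge1$ and $s>b+1$, and let $k$ be sufficiently large. Consider the instances of (2) with*
$$
\overline d_\mu\le k,\quad d=k^b,\quad n\le k^{s+2},\quad k^{-2}\le\mu\le1,\quad R\le9\log(16k^{s+2}).
$$
*With $k^s$ bits of memory, the optimal number of passes for $\frac12$-accuracy is $\Omega((k/\log k)^{1/3})$ and $O(k^{1/3}\log^3k)$. The constants depend only on $b$ and $s$.*

On this class, a sketch of about the effective dimension is as good as any summary of polynomial size, up to logarithmic factors in the number of passes.

**Table 1.** Pass bounds, omitting logarithmic factors and assuming $\overline d_\mu\ge1$. Memory counts stored numbers.

| Problem | Result | Passes | Memory |
|---|---|---|---|
| Self-concordant | Lacotte et al. (2021) | at most $1+f(x_0)-f(x^*)$ | $\overline d_\mu d$ |
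| Self-concordant | Corollary 1 | at least $d^{1/3}$ | any polynomial |
| Logistic | Carmon et al. (2020) | at most $1+\lVert x^*\rVert^{2/3}$ | $d^2$ |
| Logistic | Theorem 3 | at most $\overline d_\mu^{1/3}R^{2/3}$ | $\overline d_\mu d$ |
| Logistic, $R=O(\log n)$ | Theorem 1 | at least $\overline d_\mu^{1/3}$ | any polynomial |

Two limitations should be noted. First, we do not determine the optimal exponent when $R$ is polynomially large. Likewise, for linear programs at inverse-polynomial accuracy, a gap remains between our $d^{1/3}$ bound and the $d^{1/2}$ passes of Liu et al. (2023). Second, our lower bounds concern passes. They are compatible with nearly linear-time methods that keep the whole matrix in random-access memory, such as that of Liu et al. (2025).

## A Proof of main results

### A.1 Proof of Lemma 1

By averaging, we may fix the random seed. Call the state at the end of a block a *message*. Let $T_p$ consist of $z_0,\dots,z_p$ and all messages of the first $p$ passes.

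Given the preceding message, the value of the next message is a condition on a single permutation. Given $z_{j-1}$, so is the value of $z_j$. Hence the permutations remain independent after conditioning on any initial sequence of messages and any initial part of the path.

Let $U$ be uniform on $[N]$, write $\mathrm{TV}$ for total variation distance, and set
$$
\varepsilon_p:=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(z_{p+1}\mid T_p),U\big).
$$
Then $\varepsilon_0=0$. For $1\le p\le L-1$, let $W$ consist of $T_{p-1}$ and the messages of blocks $L,\dots,p+1$ in pass $p$. Conditional independence has two consequences.

- Passing from $T_{p-1}$ to $W$ adds conditions only on $\pi_{p+1},\dots,\pi_L$. It leaves the conditional law of $z_p=\pi_p(z_{p-1})$ unchanged.
- Passing from $W$ to $T_p$ adds conditions only on $\pi_1,\dots,\pi_p$. It leaves the conditional law of $\pi_{p+1}$ unchanged.

Define $\tau_W(a):=\mathrm{TV}(\mathrm{law}(\pi_{p+1}(a)\mid W),U)\in[0,1]$. These two facts, Lemma 7 and Jensen's inequality give
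$$
\varepsilon_p=\mathbb E\,\tau_W(z_p)\le\varepsilon_{p-1}+\mathbb E\,\frac1N\sum_a\tau_W(a)\le\varepsilon_{p-1}+\sqrt{\frac{2I(\pi_{p+1};W)}{N-1}},
$$
where $I$ denotes mutual information.

Let $\pi'$ collect all permutations other than $\pi_{p+1}$. Given $\pi'$, the variable $W$ is determined by the $p$ messages of block $p+1$. Since $\pi'$ and $\pi_{p+1}$ are independent,
$$
I(\pi_{p+1};W)\le I(\pi_{p+1};W\mid\pi')\le pS\log2\le LS.
$$
Summing gives $\varepsilon_{L-1}\le L\sqrt{2LS/(N-1)}$. The prediction is a function of $T_{L-1}$, so it is correct with probability at most $\frac12+\varepsilon_{L-1}$. ∎

### A.2 Proof of Lemma 2

Suppose $p\le L-2$. Run the algorithm, freeze its final state, and use one more pass and one more bit to test its output. Predict "even" exactly when the output passes.

This prediction is always correct for odd $z_L$. It is correct with probability at least $2/3$ for even $z_L$. For uniform permutations it therefore succeeds with probability at least $5/6$. But Lemma 1 bounds that probability by
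$$
\frac12+\sqrt{\frac{2L^3(S+1)}{100L^3S-1}}\le\frac12+\sqrt{\frac4{99}}<\frac56 .\qquad\blacksquare
$$

### A.3 Proof of Theorem 1

**Parameters.** Set
$$
L=\Big\lfloor c\Big(\frac{k}{\log(kS)}\Big)^{1/3}\Big\rfloor,\quad N=100L^3S,\quad\eta=\frac1{12L},\quad q=\lceil4\eta^{-2}\log N\rceil .
$$
We may assume $L\ge1$, since otherwise the bound is vacuous. For small $c$ we have $1+(L+1)q\le k$. Lemma 8 provides unit vectors $e_1,\dots,e_N\in\mathbb R^q$ with $|\langle e_a,e_b\rangle|\le\eta$ for $a\ne b$.

Write $x=(t,y_0,\dots,y_L)$ with $t\in\mathbb R$ and $y_j\in\mathbb R^q$. All other columns of $A$ are zero, so $\overline d_\mu\le\operatorname{rank}A\le k$. With $\kappa:=8\lceil L^{3/2}\rceil$, define the linear forms
$$
\beta:=t/\kappa,\qquad V_j(a):=\tfrac12\langle e_a,y_j\rangle .
$$

**Rows.** Consider the following forms $\varphi$:
$$
\begin{aligned}
\text{source:}\quad&V_0(1)/L-3\beta,\\
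\text{edges:}\quad&V_{j-1}(a)-V_j(\pi_j(a))&&(j\in[L],\ a\in[N]),\\
\text{sinks:}\quad&V_L(b)&&(b\in[N]\text{ odd}).
\end{aligned} \tag{7}
$$
For each of them, include the two rows $\beta+\varphi$ and $\beta-\varphi$. Every row has norm at most one, and
$$
n=2+2LN+N\le400L^4S\le k^{4/3}S .
$$
Put the edge rows of layer $j$ in block $j$. The row test asks that every logit be positive. Equivalently, it asks that $|\varphi|<\beta$ for every form in (7).

**Odd $z_L$.** Suppose $x$ passes. Summing the edge forms along the path and the sink form at $z_L$ gives $V_0(1)<(L+1)\beta\le2L\beta$. The source form gives $V_0(1)>2L\beta$, a contradiction. So no vector passes.

**Even $z_L$.** These instances form our family. Put $\bar\beta:=2\log(16n)$, and define $x^\circ$ by
$$
t=\kappa\bar\beta,\qquad y_j=6L\bar\beta\,e_{z_j}.
$$
At this point $V_j(z_j)=3L\bar\beta$, and $|V_j(a)|\le3L\bar\beta\eta$ for $a\ne z_j$.

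The source form and the forms on the path vanish. Each $\pi_j$ is a bijection, so every other edge has both endpoints off the path. The sinks are also off the path. Therefore
$$
|\varphi(x^\circ)|\le6L\bar\beta\eta=\bar\beta/2\quad\text{for every }\varphi. \tag{8}
$$
Every logit is at least $\bar\beta/2$, and hence $f_0(x^\circ)\le ne^{-\bar\beta/2}=1/16$.

The norm $X:=\|x^\circ\|$ does not depend on the permutations. It satisfies
$$
X^2=\bar\beta^2\big(\kappa^2+36L^2(L+1)\big)\le\tfrac{17}{8}\bar\beta^2\kappa^2 .
$$
Choose $\mu:=1/(8X^2)$. Since $k\ge576L^3\log N$ and $\log n=O(\log N)$, we have $c/(k\log n)\le\mu\le1$.

This choice gives $f(x^*)\le f(x^\circ)\le1/8$. A $\frac12$-accurate point then has objective value at most $5/8<\log2$, so all its logits are positive. It passes the test, and Lemma 2 gives $p\ge L-1$.

**Bound on $R$.** We have $\|x^*\|^2\le2f(x^*)/\mu\le2X^2$. The logits at $x^*$ are positive and come in pairs with sum $2\beta(x^*)$. Thus
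$$
\|Ax^*\|_\infty\le2\sqrt2\,X/\kappa\le\sqrt{17}\,\bar\beta\le9\log(16n).\qquad\blacksquare
$$

### A.4 Proof of Theorem 2

In both parts $N=100L^3S$, and we may assume $L\ge1$. The family consists of the instances with even $z_L$.

**(i)** Let $L=\lfloor d/2\rfloor-1$. Use variables $(u_j,w_j)$ for $0\le j\le L$, and set $D_j(a):=w_j-2au_j+a^2$. For $j\in[L]$, $a\in[N]$ and odd $b\in[N]$, impose
$$
D_0(1)\le0,\qquad D_j(\pi_j(a))\le N^2D_{j-1}(a),\qquad D_L(b)\ge1 .
$$
Every feasible point has $D_j(z_j)\le0$ by induction. The system is therefore infeasible when $z_L$ is odd.

When $z_L$ is even, take $(u_j,w_j)=(z_j,z_j^2)$. Then $D_j(a)=(a-z_j)^2$ vanishes on the path and lies in $[1,N^2]$ off it. All inequalities hold, and Lemma 2 gives $p\ge L-1$.

**(ii)** Put $\lambda:=\frac12\log(1/\delta)$ and $\gamma:=\min\{1,\lambda/L\}$, with $L$ chosen below. Take the vectors of Lemma 8 with $\eta=\gamma/3$, and now set $V_j(a):=\langle e_a,y_j\rangle$. Over the same index ranges, impose
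$$
V_0(1)\ge1,\qquad V_j(\pi_j(a))\ge(1+\gamma)V_{j-1}(a)-\gamma,\qquad V_L(b)\le\tfrac13 . \tag{9}
$$
The number of variables is $O((L+L^3/\lambda^2)\log N)$. It is at most $d$ for
$$
L=\big\lfloor c\min\{d',(d'\lambda^2)^{1/3}\}\big\rfloor,\qquad d':=d/\log(dS).
$$

If $z_L$ is even, then $y_j=e_{z_j}$ is feasible. Path edges hold with equality, other edges hold because $(2+\gamma)\eta\le\gamma$, and the last constraints hold because $\eta\le1/3$. The squared norm of this point is $L+1\le d$.

If $z_L$ is odd, suppose all violations are at most $\delta$. The deficits $u_j:=1-V_j(z_j)$ satisfy
$$
u_0\le\delta,\qquad u_j\le(1+\gamma)u_{j-1}+\delta,\qquad u_L\ge\tfrac23-\delta .
$$
Since $L+2\le d$ and $\gamma L\le\lambda$, this gives
$$
\tfrac23\le\delta(L+2)e^{\gamma L}\le d\sqrt\delta\le\tfrac12,
$$
a contradiction. Lemma 2 again gives $p\ge L-1$. ∎

### A.5 Proof of Corollaries 1 and 2

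For Corollary 1, use system (9) in dimension $d-1$ with $\delta=1/(4d^2)$, and write its inequalities as $s_i(y)\ge0$. For $x=(y,t)$, set
$$
f(x)=-\sum_i\log(s_i(y)+t)+\tfrac12\|y\|^2+\tfrac12(t+w)^2,\qquad w:=Cn^2d^3 .
$$
The point $x_0=(0,2)$ has every slack at least one. On the domain we have $s_i(y)+t\le1+3\|x\|$, so
$$
f(x)-\tfrac12w^2\ge wt+\tfrac12\|x\|^2-3n\|x\|\ge wt-\tfrac92n^2 .
$$
The first of these inequalities also gives $f(x)\ge\frac12(\|x\|-w)^2-3n\|x\|\ge-3nw-\frac92n^2$. Hence the initial gap is $O(w^2)$.

Let $y^\circ$ be the feasible point from A.4(ii). Then $f(y^\circ,1/w)-\frac12w^2\le n\log w+d+2$. Every $1$-accurate point therefore satisfies
$$
wt\le\tfrac92n^2+n\log w+d+3 .
$$
For large $C$ this implies $t\le\delta$, so $s_i(y)\ge-\delta$ for all $i$. Theorem 2(ii) applies.

For Corollary 2, fix $\beta=1$ in (7) and use the resulting affine forms as residuals. Take $\eta=1/(12L\alpha)$, so the dimension is $O(\alpha^2L^3\log N)$. For even $z_L$, the calculation in (8) bounds the optimum by $6L\eta=1/(2\alpha)$. An $\alpha$-approximate minimizer thus has every residual below one in absolute value. For odd $z_L$ no vector has this property. Apply Lemma 2. ∎

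### A.6 Proof of Lemma 3

Start with $B=0$ and add the matrices $w_ia_ia_i^\top$ one at a time. Whenever $B$ reaches rank $s$, subtract $\xi_j\Pi_j$, where $\xi_j$ is its smallest positive eigenvalue and $\Pi_j$ projects onto its range.

Let $\xi:=\sum_j\xi_j$ and $E:=\sum_j\xi_j\Pi_j=H-\widehat H$. Then $0\preceq E\preceq\xi I$, which proves the first claim. We also have $E\preceq G$ and $\operatorname{tr}E=s\xi$. Splitting the trace between $\mathcal V$ and $\mathcal V^\perp$ and using (3) gives
$$
s\xi\le2\overline d_\mu\xi+2\overline d_\mu\mu .
$$
Thus $s\ge4\overline d_\mu$ implies $\xi\le\mu$. ∎

### A.7 Proof of Lemma 4

The derivative of $r\mapsto r\ell(u/r)$ is the binary entropy of $(1+e^{u/r})^{-1}$, which lies in $[0,\log2]$. Therefore
$$
0\le F-f\le\sum_i(r_i-1)\le\frac{\Delta}{8\hat k}\sum_i\sigma_i\le\frac\Delta8 .
$$

Immediately after row $i$ is processed, $b_i^\top M^{-1}b_i\le1$, whether or not the row was added. Later additions preserve this inequality.

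It remains to bound $m$. By (4) and (5),
$$
\|Pb_i\|^2\le\frac{2\mu\sigma_i}{r_i^2}\le\frac{2\mu\sigma_i}{r_i}\le\frac{16\mu\hat k}{\Delta}=\frac\rho4 .
$$
Each addition at least doubles $\det M$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks $\mathcal V$ and $\mathcal V^\perp$, we obtain
$$
2^m\le\det(M/\rho)\le(1+n/\rho)^{\dim\mathcal V}\,e^{m/4}.
$$
Now $\log2>1/4$, $\dim\mathcal V\le\hat k$ and $1/\rho\le n/\mu$. It follows that $m=O(\hat k\Lambda)$. ∎

### A.8 Proof of Lemma 5

We first bound all iterates, including those produced by a wrong guess $\hat R$. Within a stage $F(x)$ never increases, so $f(x)$ increases by at most $\Delta/8$. Thus $f(x)\le2n$ and $\|x\|^2\le4n/\mu$ throughout. The initial $v$ has norm at most $\|x\|$, and each update moves it by at most $K/\sqrt\rho$. Since $K$, $\rho^{\pm1}$ and $\Delta^{\pm1}$ are at most $e^{O(\Lambda)}$, all points involved have norm at most $e^{O(\Lambda)}$.

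Let $\mathcal B:=\{z:\|z-y\|_M\le1\}$. Lemma 4 gives $|b_i^\top(z-y)|\le1$ on $\mathcal B$. Since $|\ell'''|\le\ell''$,
$$
e^{-1}\nabla^2F(y)\preceq\nabla^2F(z)\preceq e\,\nabla^2F(y)\qquad(z\in\mathcal B).
$$
The weights $\ell''(b_i^\top y)/r_i$ lie in $[0,1/4]$. Lemma 3 therefore supplies a sketch $\widehat H$ with $\frac13\widehat H\preceq\nabla^2F\preceq6\widehat H$ on $\mathcal B$. Starting from $y$, iterate
$$
z^+=\operatorname*{argmin}_{u\in\mathcal B}\ \langle\nabla F(z),u-z\rangle+3\|u-z\|_{\widehat H}^2 .
$$
Each step needs one gradient pass.

Let $z^\circ$ minimize $F$ on $\mathcal B$. Comparing $z^+$ with $z+\theta(z^\circ-z)$ gives
$$
F(z^+)\le F(z)-\theta\big(F(z)-F(z^\circ)\big)+\Big(3\theta^2-\frac\theta6\Big)\|z-z^\circ\|_{\widehat H}^2 .
$$
With $\theta=1/18$, the gap contracts by a factor $17/18$ at each step.

The left side of (6) equals $\max_{u\in\mathcal B}\langle\nabla F(z),z-u\rangle$. It vanishes at $z^\circ$ and is $e^{O(\Lambda)}$-Lipschitz on $\mathcal B$. Moreover, $\|z-z^\circ\|^2\le2(F(z)-F(z^\circ))/\mu$. Hence $O(\Lambda)$ steps give (6). ∎

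### A.9 Proof of Lemma 6

Let $\bar x$ be the input point and let $J$ index the rows added to $M$. The initial $v$ minimizes
$$
Q(u):=\rho\|u-\bar x\|^2+\sum_{i\in J}(b_i^\top u)^2 .
$$
Strong convexity gives $\|\bar x-x^*\|^2\le2\Delta/\mu$, and we have $|b_i^\top x^*|\le R$. Therefore
$$
\|v-x^*\|_M^2=Q(x^*)-Q(v)\le128\hat k+mR^2\le K^3 . \tag{10}
$$

Suppose $F(x)>F(x^*)+3\Delta/8$ at the end of the stage. Since $F(x)$ never increases, this inequality holds throughout the stage. At a rejected step, it and convexity give
$$
\begin{aligned}
\frac{\Delta}{4K}&<F(z)-\Big(1-\frac1K\Big)F(x)-\frac1KF(x^*)\\
&\le\langle h,z-y\rangle+\frac1K\langle h,v-x^*\rangle .
\end{aligned}
$$
Combining this with (6) yields
$$
\langle h,v-x^*\rangle>K\|h\|_{M^{-1}}+\Delta/8 . \tag{11}
$$
In particular $h\ne0$, and the updated vector satisfies
$$
\|v^+-x^*\|_M^2=\|v-x^*\|_M^2-2K\frac{\langle h,v-x^*\rangle}{\|h\|_{M^{-1}}}+K^2\le\|v-x^*\|_M^2-K^2 .
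$$
By (10), at most $K$ steps are rejected.

Each accepted step lowers $F$ by at least $\Delta/(8K)$. Since $F(\bar x)\le f(x^*)+9\Delta/8$ and $F\ge f(x^*)$, at most $9K$ steps are accepted. This contradicts the total of $12K$ steps.

The output therefore satisfies
$$
f(x)\le F(x)\le F(x^*)+3\Delta/8\le f(x^*)+\Delta/2 .\qquad\blacksquare
$$

### A.10 Proof of Theorem 3

**Correctness.** Any returned point satisfies
$$
f(x)-f(x^*)\le\|\nabla f(x)\|^2/(2\mu)\le3\delta/4 .
$$
Now consider the first guess $\hat R\ge R$, which is at most $2R$. The origin is $n$-accurate, so Lemma 6 applies at every stage. Since $f$ is $(n/4+\mu)$-smooth, the last iterate satisfies $\|\nabla f(x)\|^2\le(n+2\mu)\Delta\le\mu\delta$. The algorithm stops no later than this guess.

**Passes.** Each guess uses $O(\Lambda)$ stages. By Lemmas 4 and 5, a stage takes $O(K\Lambda)$ passes, where $K=O((\hat k\Lambda\hat R^2)^{1/3})$. Summing the geometric series over guesses and using (4) proves the pass bound.

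**Memory.** The state holds factors of two Hessian sketches, the $m$ selected rows, and $O(1)$ other vectors and scalars. This is $O(\hat kd\Lambda)$ numbers, each of magnitude at most $e^{O(\Lambda)}$ by A.8. Store each with absolute error $e^{-C\Lambda}$ for a sufficiently large $C$, which takes $O(\Lambda)$ bits. The proofs tolerate this rounding for the following reasons.

- Errors in a sketch or a sum accumulate additively over at most $n$ updates. The matrix inequalities in Lemmas 3–5 then hold up to factors arbitrarily close to one. These factors are absorbed by $e<3$, $2e<6$ and $1/4<\log2$.
- The iteration in Lemma 5 contracts by $17/18$, so errors in its objective value accumulate by a factor of at most $18$.
- Inequality (11) has a margin of $\Delta/8$. Thus $\langle h,v-x^*\rangle>K\|h\|_{M^{-1}}$ remains true for the stored gradient. Each rejected step still gains at least $K^2/2$, and $12K$ steps still suffice.
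- The stopping threshold $\frac32\mu\delta$ lies strictly between $\mu\delta$ and $2\mu\delta$.

The state therefore has $O(\hat kd\Lambda^2)$ bits. ∎

## B Auxiliary results

The following inequality is a weak form of the entropy inequality on permutations due to Carlen, Lieb and Loss (2006). We include a direct proof.

**Lemma 7.** *Let $\nu$ be a distribution on permutations of $[N]$ with $N\ge2$. Let $\nu_a$ be the law of $\pi(a)$, and let $D$ be the relative entropy of $\nu$ with respect to the uniform distribution on permutations. Then*
$$
\frac1N\sum_a\mathrm{TV}(\nu_a,U)^2\le\frac{2D}{N-1}.
$$

*Proof.* Reveal the values of $\pi$ in an independent uniform order $a_1,\dots,a_N$. The chain rule writes $D$ as a sum of $N$ expected relative entropies. The $i$-th compares the conditional law of $\pi(a_i)$ with the uniform law on the unused values.

Fix $a_i=a$, and average over the earlier indices and values. The first law averages to $\nu_a$. The second averages to the law of $\pi(b)$, where $b$ is independent of $\pi$, equals $a$ with probability $1/(N-i+1)$, and is otherwise uniform on $[N]\setminus\{a\}$. This law is $\theta\nu_a+(1-\theta)U$ for some $0\le\theta\le1/(N-i+1)$.

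For $i\le N-1$ we have $\theta\le1/2$. By joint convexity of relative entropy and Pinsker's inequality, the $i$-th term given $a_i=a$ is at least
$$
2(1-\theta)^2\,\mathrm{TV}(\nu_a,U)^2\ge\tfrac12\mathrm{TV}(\nu_a,U)^2 .
$$
Average over $a$ and sum over $i\le N-1$. ∎

**Lemma 8.** *If $N\ge2$ and $q\ge4\eta^{-2}\log N$, there are vectors $e_1,\dots,e_N\in\{\pm q^{-1/2}\}^q$ with $|\langle e_a,e_b\rangle|\le\eta$ for all $a\ne b$.*

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-q\eta^2/2}\le2/N^2$. There are $N(N-1)/2$ pairs, so with positive probability none fails. ∎
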